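# Learning Hamiltonians at Long Times Through a Small Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what can be learned about an $n$-qubit Hamiltonian from $U=e^{-iHt}$, at one unknown and arbitrarily large time, when only a constant-size window of qubits can be prepared or measured. We prove that $O(n\log^2 n)$ uses of $U$ recover the couplings at the center of the window, up to scale, with high probability over $t$. The proof needs a commutator gap only for the terms inside the window. The hidden qubits start at infinite temperature and may interact in any way that keeps $2^{-n}\operatorname{tr}(H^2)\le n$. We also prove that $\Omega(n)$ uses are necessary, even with adaptivity and quantum memory. If the time fluctuates between uses, then $O(n)$ uses suffice even when the hidden qubits start in an unknown state and are never reset.

## 1 Introduction

Can the couplings in a small region of a large quantum system be learned by experiments confined to that region? At short times they can, because distant qubits have no time to act. We consider the opposite regime, in which the only available dynamics is $U=e^{-iHt}$ for one unknown and arbitrarily large $t$.

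Cedillo Vayson de Pradenne, Cotler and Huang [1] showed that such a unitary determines the direction of a random local Hamiltonian when all $n$ qubits are accessible. Their algorithm searches for the local observable that $U$ conserves. That search breaks down in a subregion, whose energy is not conserved: one use of $U$ can spread it over the whole system.

We show that a constant-size window is nevertheless enough, and we determine the worst-case cost up to logarithmic factors. The idea is to ask which perturbations of the window can *accumulate* in the hidden qubits, which we call the bath. A perturbation that overlaps with $H$ deposits energy. The bath is finite, so after about $n$ injections a constant fraction of that energy comes back. A perturbation of the form $i[H,O]$ is a time derivative and has no stationary part to accumulate.

To test a candidate Hamiltonian $A$, we therefore inject $i[A,O]$. By cyclicity of the trace, the energy it carries is the coefficient of $O$ in $i[H,A]$. A local commutator gap then exposes every wrong candidate.

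The proof has two ingredients. The first is a version of Mazur's inequality for a repeatedly reset window, in which the extensive denominator $2^{-n}\operatorname{tr}(H^2)$ is replaced by a constant. The second handles resonances. Under powers of a single $U$, frequencies near multiples of $2\pi/t$ imitate conserved quantities. We suppress them by drawing the waiting times from a heavy-tailed distribution. Neither ingredient assumes thermalization or any transport property.

Bairey, Arad and Lindner [2] introduced the use of the observables $i[A,O]$ to learn the couplings in a region from a stationary state. Their method needs a nondegenerate constraint matrix, for which they give numerical evidence, and this matrix vanishes at infinite temperature. Here the signal is created from inside the window, and its nondegeneracy is proved. Appendix A gives further comparisons.

## 2 Results

### 2.1 Setup and notation

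The $n$ qubits are divided into a window $W$ and a bath. We write $\tau$ for the normalized trace. On Hermitian operators we use $\langle A,B\rangle=\tau(AB)$ and $\|A\|^2=\langle A,A\rangle$. The projector $\Pi$ keeps the Pauli strings that touch $W$. Its complement $\Pi^\perp$ is the channel that completely depolarizes $W$.

Fix a *core* $C\subseteq W$ and a known family $\mathcal V$ of $N$ Pauli strings. Each has weight at most $k$, is supported in $W$, and touches $C$. We assume

$$H=\sum_{u\in\mathcal V}h_uP_u+H',\qquad \|H\|^2\le n,\qquad \|\Pi H\|\le J, \tag{2.1}$$

where $J\ge1$ and $H'$ acts as the identity on $C$. The operator $H'$ is unknown and need not be local. Note that $\|h\|_2\le J$.

Let $\mathcal O$ be the set of Pauli strings supported in $C$ that are, up to phase, products of two anticommuting members of $\mathcal V$. Thus $|\mathcal O|\le N^2$. For $A=\sum_u a_uP_u$ and $O\in\mathcal O$, set $B_O(a):=i[A,O]$. This operator is supported in $W$, and each of its strings touches $C$. Moreover,

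$$\|B_O(a)\|\le2\|a\|_2,\qquad B_O(h)=i[H,O],\qquad \langle B_O(a),H\rangle=\langle O,i[H,A]\rangle. \tag{2.2}$$

The couplings to be learned form a target set $\mathcal I\subseteq\mathcal V$. We say that $H$ has *window gap* $\xi\in(0,1]$ if $\|h_{\mathcal I}\|_2^2\ge\xi$ and

$$\sum_{O\in\mathcal O}\langle O,i[H,A]\rangle^2\ge\xi\,\operatorname{dist}(a_{\mathcal I},\mathbb Rh_{\mathcal I})^2\qquad\text{for all }a\in\mathbb R^{\mathcal V}. \tag{2.3}$$

By (2.2), this condition does not involve $H'$. It holds for the transverse-field Ising model and for the certified geometric ensembles of [1], with $|W|$, $N$, $J$ and $\xi$ independent of $n$ (Appendix C.3). *Learning to accuracy $\varepsilon$* means returning a unit vector within distance $\varepsilon$ of the line $\mathbb Rh_{\mathcal I}$.

A *run* starts with the bath maximally mixed. This is the state left by the random product inputs of [1] when their labels on the bath are discarded. During a run, the learner alternates uses of $U$ with operations on $W$ and never touches the bath.

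### 2.2 Learning through a window at a single unknown time

**Theorem 1 (Window learning, informal).** *Suppose $H$ has a constant window gap, and let $t$ be uniform on any interval of length at least $1$. For constant window size, $J$, accuracy and failure probability, a nonadaptive algorithm learns $h_{\mathcal I}$ with $O(n\log^2n)$ uses of $U=e^{-iHt}$. It needs only random product inputs and randomized Pauli measurements on $W$.*

The precise statement is Theorem C.1, whose cost is polynomial in $N$, $J$ and $1/\xi$. If $C$ is the whole system and $\mathcal I=\mathcal V$, then (2.3) is the static commutator gap of [1], and we recover polynomial-time learning with full access.

Each run makes about $n$ rounds of preparing, waiting and measuring. We correlate the *sum* of its outputs with the *sum* of its inputs. This estimates a quadratic form $r(B)$, which we call the response. Appendix B shows that

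$$r(B)\ge\frac{\langle B,H\rangle^2}{2J^2}\quad\text{for every }t,\qquad \mathbb E_t\,r(i[H,O])=O\!\left(\frac{J^2\log(Mn)}{M}\right),$$

where the mean wait is $O(M\log(Mn))$ uses of $U$. Taking $M$ to be a large multiple of $\log n$ separates $H$ from the wrong candidates by a constant margin. The estimator has bounded variance, so a constant number of runs is enough.

### 2.3 A linear lower bound

**Theorem 2 (Optimality, informal).** *There is a model with a two-qubit window and window gap $1$ in which, at sufficiently long times, every learner needs $\Omega(n)$ uses of $U$ to reach accuracy $1/3$.*

The precise statement is Theorem D.1. We construct a bath for which $U$ is close to a Haar-random unitary on each energy shell. Each use then returns an almost maximally mixed window and reveals only $O(1/n)$ nats. This bath is not geometrically local. For a nearest-neighbor chain, Proposition D.4 gives the weaker bound $\Omega(n^{1/4})$.

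### 2.4 Unknown bath states

The assumption of infinite temperature can be dropped when the evolution time is not exactly reproducible.

**Theorem 3 (Learning from one trajectory, informal).** *Suppose $\|H\|_{\rm op}=O(n)$, $\|\Pi H\|_{\rm op}=O(1)$, and the window gap is constant. Let each use last for an independent unknown time, uniform on an interval whose length exceeds a suitable constant. Then $O(n)$ uses learn $h_{\mathcal I}$ to constant accuracy from one copy of the system, whatever its initial state.*

The precise statement is Theorem E.1. Its proof replaces linear response by a balance of energy and entropy.

## 3 Discussion

With full access, energy conservation identifies $H$ directly. Through a window it does so indirectly, by forcing a finite bath to return the energy that it receives. The cost is set by the heat capacity of the bath: the proof of Theorem 1 uses $n$ only as an upper bound on $\tau(H^2)$.

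Several limitations should be stated. Unlike [1], we apply $U$ many times to the same system and measure the window in between. The bounds in Theorems 1 and 2 differ by a factor $\log^2n$, and we have not optimized the dependence on accuracy. For geometrically local baths, the optimal exponent of $n$ lies between $1/4$ and $1$ and remains undetermined. Finally, we do not know whether an unknown bath state can be tolerated at a single fixed time.

# Appendices

**Roadmap for Appendices**

- Appendix A reviews related work.
- Appendix B proves the two bounds on the response.
- Appendix C gives the algorithm, its guarantee, and examples with a window gap.
- Appendix D proves the lower bounds.
- Appendix E treats unknown bath states.

## A Related work

The single-time access model and the local commutator gaps come from [1]. Learning from energy conservation in quenches also appears in [3]. Both works use the whole system. The stationarity equations of [2], including their time-averaged form, are used directly in Appendix E.

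Learning through a probe goes back at least to [4]. Recent work uses thermal states with tunable temperature and evolution time [5], time-resolved autocorrelations [6], or one measured qubit together with fast control of every qubit [7]. These methods can learn couplings outside the probe, which we do not attempt, but they rely on known or chosen times. Learning without short-time access [8] also lets the learner choose the time.

Lemma B.2 adapts the argument of Mazur [9]. Bounding a resolvent by its symmetric part is standard for Markov processes [10]. Our measurements are classical shadows [11], and Lemma E.2 is an entropy-production estimate in the spirit of Spohn [12].

## B Relating the response to $[H,A]$

Let $\mathrm{Ad}_U(B)=UBU^\dagger$, which is an orthogonal map on Hermitian operators. For an integer $M\ge1$, define

$$\mathcal L:=\sum_{m=1}^{4Mn}\frac{M}{m^2}\,(1-\mathrm{Ad}_U^m),\qquad \Theta:=\Pi+\frac1n\Pi^\perp,\qquad \mathcal S:=\frac{\mathcal L+\mathcal L^*}{2}.$$

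Since $\mathcal S\succeq0$ and $\Theta\succeq1/n$, the inverse $\mathcal R:=(\mathcal L+\Theta)^{-1}$ exists. The response is $r(B):=\langle B,\mathcal RB\rangle$. The main result of this appendix concerns the quadratic form

$$q(a):=\sum_{O\in\mathcal O}r(B_O(a)).$$

**Theorem B.1 (The response isolates the Hamiltonian).** *Assume (2.1) and (2.3). For every $t$ and every $a$,*

$$q(a)\ge\frac{\xi}{2J^2}\operatorname{dist}(a_{\mathcal I},\mathbb Rh_{\mathcal I})^2.$$

*If $t$ is uniform on an interval of length $T$, then*

$$\mathbb E_t\,q(h)\le7N^2J^2\Big(1+\frac1T\Big)\frac{\ln(6Mn)}{M}.$$

We prove this through two lemmas. Both start from the identity

$$r(B)=\langle Q,(\mathcal S+\Theta)Q\rangle,\qquad Q:=\mathcal RB. \tag{B.1}$$

**Lemma B.2 (Mazur bound with resets).** *For every $t$ and every Hermitian $B$, we have $r(B)\ge\langle B,H\rangle^2/(2J^2)$.*

*Proof.* Energy conservation gives $\mathcal L^*H=0$. Hence $\langle H,B\rangle=\langle H,(\mathcal L+\Theta)Q\rangle=\langle H,\Theta Q\rangle$. By Cauchy–Schwarz, (2.1) and (B.1),

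$$\langle H,B\rangle^2\le\langle H,\Theta H\rangle\,\langle Q,\Theta Q\rangle\le(J^2+1)\,r(B)\le 2J^2r(B).\qquad\square$$

The second lemma explains the weights $M/m^2$. They damp an oscillation at a rate linear in its distance from resonance, so resonances cost only a logarithm.

**Lemma B.3 (Time derivatives have small response).** *Let $B=i[H,O]$ with $\|O\|=1$. If $t$ is uniform on an interval of length $T$, then*

$$\mathbb E_t\,r(B)\le\Big(\|B\|^2+\frac{2\pi\|B\|}{T}\Big)\frac{\ln(6Mn)}{2M}.$$

*Proof.* By (B.1), $\langle Q,(\mathcal S+1/n)Q\rangle\le r(B)$. Applying Cauchy–Schwarz to $r(B)=\langle B,Q\rangle$ therefore gives

$$r(B)\le\langle B,(\mathcal S+1/n)^{-1}B\rangle. \tag{B.2}$$

Work in an eigenbasis of $H$, with gaps $\Delta_{pp'}=E_p-E_{p'}$. The map $\mathcal S$ multiplies the $(p,p')$ entry by $s(\Delta_{pp'}t)$, where

$$s(\theta)=M\sum_{m=1}^{4Mn}\frac{1-\cos m\theta}{m^2}.$$

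For $|\theta|\le\pi$, the infinite series $\sum_{m\ge1}(1-\cos m\theta)/m^2$ equals $\pi|\theta|/2-\theta^2/4\ge\pi|\theta|/4$. Its tail beyond $4Mn$ is at most $1/(2Mn)$. The periodic function $f:=1/(s+1/n)$ therefore has mean

$$\bar f\le\frac1\pi\int_0^\pi\frac{d\theta}{\pi M\theta/4+1/(2n)}=\frac{4}{\pi^2M}\ln\Big(1+\frac{\pi^2Mn}{2}\Big)\le\frac{\ln(6Mn)}{2M}.$$

An interval of length $|\Delta|T$ is covered by at most $1+|\Delta|T/(2\pi)$ periods. So for $\Delta\ne0$,

$$\mathbb E_tf(\Delta t)\le\bar f\,\Big(1+\frac{2\pi}{|\Delta|T}\Big).$$

Since $|B_{pp'}|=|\Delta_{pp'}||O_{pp'}|$, the entries with zero gap vanish. Averaging (B.2) gives

$$\mathbb E_t\,r(B)\le\bar f\,\Big(\|B\|^2+\frac{2\pi}{T}\,2^{-n}\sum_{p,p'}|B_{pp'}||O_{pp'}|\Big).$$

Cauchy–Schwarz on the last sum completes the proof. $\square$

*Proof of Theorem B.1.* For the first claim, sum Lemma B.2 over $O$ and use (2.2) and (2.3). For the second, sum Lemma B.3 using $\|B_O(h)\|\le2J$ and $|\mathcal O|\le N^2$. $\square$

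## C Window learning

### C.1 Algorithm

Let $\mathcal P$ be the set of Pauli strings occurring in the operators $B_O(a)$. It has at most $N^3$ elements, each of weight $|P|\le3k$.

Put $c_0=1$ and $c_m=M/m^2$ for $1\le m\le4Mn$. A *wait* repeatedly draws $m$ with probability proportional to $c_m$ and applies $U^m$. It stops at the first draw of $m=0$.

**Algorithm 1 (Learning from the response).** The parameters are $M$, $M_{\rm run}$ and $\eta$.

1. Start a run. Draw $K\ge1$ with $\Pr[K\ge j]=(1-1/n)^{j-1}$.
2. For $j=1,\dots,K$, prepare $W$ in a uniformly random product $\rho_j$ of single-qubit Pauli eigenstates. Perform a wait. Measure each window qubit in a random Pauli basis, and call the resulting product state $\phi_j$.
3. For $P\in\mathcal P$, compute
$$x_P=3^{|P|}\sum_{j=1}^K\operatorname{tr}(P\rho_j),\qquad y_P=3^{|P|}\sum_{j=1}^K\operatorname{tr}(P\phi_j).$$
4. Let $\widehat{\mathcal R}_{PP'}$ be the average of $y_Px_{P'}/n$ over $M_{\rm run}$ independent runs. Define $\widehat q$ in the same way as $q$, with $\widehat{\mathcal R}$ in place of $\mathcal R$.
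5. Find $\widehat a$ minimizing $\widehat q(a)+2\eta\|a\|_2^2$ subject to $\|a_{\mathcal I}\|_2=1$. Return $\widehat a_{\mathcal I}$.

The last step is a generalized eigenvalue problem of size $N$.

### C.2 Rigorous guarantees

**Theorem C.1 (Recovery from a window).** *Assume (2.1) and window gap $\xi$. Let $t$ be uniform on an interval of length at least $T$, and let $\varepsilon,\delta\in(0,1)$. Set*

$$\eta=\frac{\varepsilon^2\xi^2}{8J^4},\qquad M_{\rm run}=\Big\lceil\frac{192\cdot3^{12k}N^{10}}{\eta^2\delta}\Big\rceil,$$

*and let $M$ be the least positive integer with $14N^2(1+1/T)\ln(6Mn)\le\eta\delta M$. Then Algorithm 1 learns $h_{\mathcal I}$ to accuracy $\varepsilon$, with probability at least $1-\delta$ over $t$ and the experiment. The expected number of uses of $U$ is at most*

$$M_{\rm run}\,nM\,(1+\ln(4Mn))\le n\log^2n\cdot\operatorname{poly}\big(3^k,N,J,\xi^{-1},\varepsilon^{-1},\delta^{-1},1+T^{-1}\big).$$

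Aborting at $1/\delta$ times this number makes the cost deterministic and adds at most $\delta$ to the failure probability. To prove the theorem, we first show that the experiment measures $\mathcal R$.

**Lemma C.2 (Moments of one run).** *For every $t$ and all $P,P'\in\mathcal P$,*

$$\mathbb E\,\frac{y_Px_{P'}}{n}=\langle P,\mathcal RP'\rangle,\qquad \mathbb E\Big(\frac{y_Px_{P'}}{n}\Big)^2\le6\cdot3^{12k}.$$

*Proof.* Let $c=\sum_{m\ge1}c_m$. Averaged over its draws, a wait is the unital channel

$$\mathcal D=\frac1{1+c}\sum_{l\ge0}\Big(\frac{\sum_{m\ge1}c_m\mathrm{Ad}_U^m}{1+c}\Big)^l=(1+\mathcal L)^{-1}.$$

A measurement followed by a new random preparation averages to $\Pi^\perp$. In particular, the averaged bath is maximally mixed before every preparation.

A qubit-by-qubit calculation gives $\mathbb E[3^{|P'|}\operatorname{tr}(P'\rho_i)\rho_i]=2^{-|W|}P'$. Also, $3^{|P|}\operatorname{tr}(P\phi_j)$ is an unbiased estimator of the expectation of $P$ in the measured state. Hence, for $i\le j\le K$, the product of the $j$th term of $y_P$ and the $i$th term of $x_{P'}$ has mean

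$$\langle P,\mathcal D(\Pi^\perp\mathcal D)^{j-i}P'\rangle.$$

For $i>j$ the mean is zero, because $\rho_i$ is independent of the past. Put $z=1-1/n$. Averaging over $K$ shows that $y_Px_{P'}/n$ estimates the $(P,P')$ entry of

$$\frac1n\sum_{j\ge1}z^{j-1}\sum_{l=0}^{j-1}\mathcal D(\Pi^\perp\mathcal D)^l=\sum_{l\ge0}z^l\,\mathcal D(\Pi^\perp\mathcal D)^l=(1+\mathcal L-z\Pi^\perp)^{-1}=\mathcal R.$$

For the second moment, condition on $K$ and on $\phi_1,\dots,\phi_{j-1}$, but average over inputs and waits. We claim that the full state before the $j$th measurement is maximally mixed. This follows by induction: measuring the window of a maximally mixed state leaves the bath maximally mixed, the next input is maximally mixed on average, and $\mathcal D$ is unital.

Thus the outputs, taken by themselves, are independent and uniform, as are the inputs. Given $K$, each of $y_P$ and $x_{P'}$ is a sum of $K$ independent centered variables bounded by $3^{3k}$. Its fourth moment is at most $3K^23^{12k}$. Cauchy–Schwarz and $\mathbb EK^2\le2n^2$ give the claim. $\square$

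*Proof of Theorem C.1.* By Lemma C.2, the expected squared Frobenius error of $\widehat{\mathcal R}$ is at most $6\cdot3^{12k}N^6/M_{\rm run}$. With probability at least $1-\delta/2$, the error is therefore at most $\eta/(4N^2)$. By (2.2), on this event

$$|\widehat q(a)-q(a)|\le\eta\|a\|_2^2\qquad\text{for all }a.$$

In particular, the objective in step 5 is positive definite. By Theorem B.1 and Markov's inequality, $q(h)\le\eta J^2$ with probability at least $1-\delta/2$.

Assume both events. The feasible vector $a^\star=h/\|h_{\mathcal I}\|_2$ satisfies $\|a^\star\|_2^2\le J^2/\xi$ and $q(a^\star)\le\eta J^2/\xi$. Consequently,

$$\frac{\xi}{2J^2}\operatorname{dist}(\widehat a_{\mathcal I},\mathbb Rh_{\mathcal I})^2\le q(\widehat a)\le\widehat q(\widehat a)+2\eta\|\widehat a\|_2^2\le q(a^\star)+3\eta\|a^\star\|_2^2\le\frac{4\eta J^2}{\xi}.$$

The choice of $\eta$ gives accuracy $\varepsilon$. A run contains $n$ waits on average, and a wait uses $U$ on average $\sum_m mc_m\le M(1+\ln(4Mn))$ times. $\square$

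### C.3 Explicit ensembles

**Transverse-field Ising model.** For an edge $\{i,j\}$, take $C=\{i,j\}$ and let $W$ consist of $C$ and its neighbors. Let $\mathcal V$ be the terms touching $C$, and let $\mathcal I=\{X_i,Z_iZ_j\}$. The single test $O=Y_iZ_j$ contributes

$$4(a_ih_{ij}-a_{ij}h_i)^2=4\|h_{\mathcal I}\|_2^2\operatorname{dist}(a_{\mathcal I},\mathbb Rh_{\mathcal I})^2$$

to (2.3). The window gap is therefore at least $\min\{1,h_i^2+h_{ij}^2\}$.

**Certified geometric families.** Consider a range-$R$ family from [1, Appendix C.2] and a site $c$. Take $C$ and $W$ to be the balls of radii $2R$ and $3R$ around $c$. Let $\mathcal V$ be the terms touching $C$, and let $\mathcal I$ be those meeting the ball of radius $R$.

The local Gram matrix $\Gamma_c$ of [1] satisfies

$$4\,a_{\mathcal I}^{\mathsf T}\Gamma_c\,a_{\mathcal I}=\sum_{O:\,c\in\operatorname{supp}O}\frac{\langle O,i[H,A]\rangle^2}{|O|},\qquad \Gamma_ch_{\mathcal I}=0.$$

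By the row-localization lemma there, every contributing $O$ is a product of two anticommuting members of $\mathcal I$, and so lies in $\mathcal O$. The window gap is thus at least $\min\{1,\,4\lambda_2(\Gamma_c),\,\|h_{\mathcal I}\|_2^2\}$.

For the families certified in [1], with uniform or Gaussian coefficients, apply their local small-ball estimate at the single site $c$. No union bound over sites is needed. Together with the elementary coefficient bounds, it gives $J,\xi^{-1}\le\operatorname{poly}(1/\delta)$ with probability $1-\delta$, uniformly in $n$.

## D Lower bounds

In this appendix the learner may apply arbitrary operations to the window and to a quantum memory. Between uses of $U$, it may also make a classical decision to start a new run.

Take $W=\{1,2\}$, $C=\{1\}$, and

$$\mathcal I=\{X_1,Y_1,Z_1\},\qquad \mathcal V=\mathcal I\cup\{X_1X_2,\,Y_1Y_2,\,Z_1Z_2\}.$$

In this model the left side of (2.3) equals $4\|h_{\mathcal I}\times a_{\mathcal I}\|_2^2$. The window gap is therefore $1$ whenever $\|h_{\mathcal I}\|_2\ge1$.

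**Theorem D.1 (Linear lower bound).** *There is $c>0$ such that the following holds for all large $n$ and all $T\ge T_0(n)$. Let $t$ be uniform on $[0,T]$. Suppose a learner reaches accuracy $1/3$ with probability at least $2/3$ for every $n$-qubit Hamiltonian (2.1) in this model with $J=5$ and window gap $1$. Then it needs at least $cn$ uses of $U$.*

### D.1 The hard instances

Let $m_1,\dots,m_4$ be the vectors in $\{\pm1\}^3$ whose entries have product $1$, and let $\Psi^-$ be the singlet. Define

$$\psi_i=(I\otimes L_i)\Psi^-,\qquad L_i=\tfrac12(I+m_i\cdot\sigma).$$

This is a tetrahedral basis of the kind studied by Gisin [13]. It is orthonormal because $m_i\cdot m_j=-1$ for $i\ne j$. It has two further properties.

1. Its marginals on qubit 2, namely $\frac12(I+\frac12m_i\cdot\sigma)$, are linearly independent.
2. Each $\operatorname{tr}_1|\psi_j\rangle\langle\psi_i|=\frac12L_jL_i$ is nonzero, since the $L_i$ are invertible.

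Let $H_W=\sum_ie_i|\psi_i\rangle\langle\psi_i|$ with $(e_i)=(0,1,4,6)$. The differences $e_i-e_j$ for $i\ne j$ are all distinct. The field on qubit 1 is $-\frac18\sum_ie_im_i$, whose squared length is $91/64>1$.

Single-qubit rotations preserve these properties, and we use them to diagonalize the $3\times3$ coupling matrix. The terms touching qubit 1 then lie in $\mathcal V$. Conjugating both qubits by the same single-qubit Clifford gate keeps them there. Averaged over these gates, the squared cosine between the old and new fields is $1/3$.

We thus obtain two window Hamiltonians $H_W^\pm$ whose field lines meet at an angle greater than $54^\circ$. No unit vector is within $1/3$ of both lines. Below, $H_W$ denotes either choice, and $(\psi_i)$ denotes its eigenbasis.

On the $n-2$ bath qubits, let $H_{\rm b}$ have the integers $|E|\le n$ as eigenvalues. Take multiplicities $\nu(E)$ proportional to $e^{-2|E|/\sqrt n}$, each rounded up or down so that they sum to $2^{n-2}$. Then

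$$\nu_{\min}:=\min_{|E|\le n}\nu(E)=2^{n-O(\sqrt n)},\qquad \|H_{\rm b}\|^2=(\tfrac12+o(1))\,n.$$

Put $H_0=H_W+H_{\rm b}$. We call its eigenspaces *shells*. The shell of energy $F$ has dimension $D_F=\sum_i\nu(F-e_i)$, where $\nu$ vanishes outside $[-n,n]$. Let $G=\bigoplus_FG_F$ have independent Haar-random unitary blocks on the shells.

**Lemma D.2 (Realizing $G$ by time evolution).** *For large $n$ and $T\ge T_0(n)$, there is a random Hamiltonian $H$ in the class of Theorem D.1 with the same coefficients $h$ as $H_W$. It can be coupled to $G$ so that, for $t$ uniform on $[0,T]$ and independent of $H$,*

$$\mathbb E\,\|e^{-iHt}-G\|_{\rm op}\le2^{-n/3}.$$

*Proof.* We first show that every operator commuting with $H_0$ is the shell-diagonal part of an operator acting trivially on qubit 1. The commutant is spanned by the operators $|\psi_i\rangle\langle\psi_j|\otimes\Xi$, where $\Xi$ changes the bath energy by $e_j-e_i$. Let $B$ act on qubit 2.

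If $i\ne j$, the differences are distinct, so the shell-diagonal part of $B\otimes\Xi$ is $\langle\psi_i|B|\psi_j\rangle\,|\psi_i\rangle\langle\psi_j|\otimes\Xi$. Property 2 lets us make the coefficient nonzero. If $i=j$, the shell-diagonal part is $\sum_l\langle\psi_l|B|\psi_l\rangle\,|\psi_l\rangle\langle\psi_l|\otimes\Xi$. Property 1 lets us isolate $l=i$. This proves the claim, and we fix a linear choice of preimage that preserves Hermiticity.

Now take $\overline V=\bigoplus_F\Omega_F\operatorname{diag}(1,\dots,D_F)\,\Omega_F^\dagger$, with independent Haar-random $\Omega_F$. Let $V$ be its preimage, and set

$$H=H_0+gV,\qquad g=2\pi/T.$$

The norm of $V$ is bounded in terms of $n$ alone. For large $T$ we have $\|gV\|_{\rm op}\le1$, so $\|\Pi H\|\le\sqrt{53/4}+1<5$ and $\|H\|^2\le n$.

Since $V-\overline V$ has no shell-diagonal part, it equals $-i[\Lambda,H_0]$ for a Hermitian $\Lambda$ of norm $O_n(1)$. Then $e^{ig\Lambda}He^{-ig\Lambda}=H_0+g\overline V+O_n(g^2)$. Uniformly for $t\le T$, it follows that

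$$e^{-iHt}=e^{-iH_0t}e^{-igt\overline V}+O_n(1/T).$$

Let $U_F$ be the block of the leading term on shell $F$, and write $D=D_F$. As $gt$ is uniform on $[0,2\pi]$, we have $\mathbb E|\operatorname{tr}U_F^l|^2=D$ for every $l\ge1$. A Haar unitary satisfies $\mathbb E|\operatorname{tr}G_F^l|^2=\min(l,D)$ [14].

By the Erdős–Turán inequality [15], the eigenphases of a $D\times D$ unitary $U'$ have discrepancy

$$O\Big(\frac1D+\sum_{l\le D}\frac{|\operatorname{tr}U'^{\,l}|}{lD}\Big).$$

Both spectra therefore have expected discrepancy $O(D^{-1/2}\log D)$. When the two are sorted, corresponding eigenphases differ by at most $2\pi$ times the sum of the discrepancies.

On each shell, draw an independent Haar spectrum and assign it, in this order, to the eigenvectors of $U_F$. The eigenbases $\Omega_F$ are Haar distributed and independent of all the spectra, so the resulting blocks have the law of $G$. Summing over the $O(n)$ shells bounds the expected error by $2^{-n/2+O(\sqrt n)}+O_n(1/T)$. $\square$

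### D.2 Indistinguishability from a depolarizing channel

**Lemma D.3.** *Consider a learner that makes $S\le n/12$ uses and then accepts or rejects. Its acceptance probability with $G$, averaged over $G$, is within $O(\sqrt{S/n})+o(1)$ of its acceptance probability when each use completely depolarizes the window.*

*Proof.* We replace $G$ by a Gaussian matrix, then by a classical device, and finally by the depolarizing channel.

Purify the learner. Let $\varpi$ be its pattern of restarts, of which there are at most $2^S$. A history $\alpha=(i_1,o_1,\dots,i_S,o_S)$ lists the window basis states before and after each use. Let $G_\alpha$ be the product of the bath operators $\langle\psi_{o_s}|G|\psi_{i_s}\rangle$ within each run, tensored over the runs. The acceptance probability is

$$p(G)=\sum_{\varpi}\sum_{\alpha,\alpha'}\langle v_{\varpi\alpha'}|v_{\varpi\alpha}\rangle\,\tau(G_{\alpha'}^\dagger G_\alpha), \tag{D.1}$$

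where the vectors $v_{\varpi\alpha}$ depend only on the learner and have norm at most $1$. In particular, $p$ is a sum of squared moduli of holomorphic polynomials of degree $S$ in the entries of the blocks.

*Gaussian replacement.* We use the following result [16]. Holomorphic polynomials on $D\times D$ matrices decompose into subspaces indexed by partitions $\mu$ of the degree. These are orthogonal both for Haar measure and for independent complex Gaussian entries of variance $1/D$. On the subspace $\mu$, the Gaussian squared norm is the Haar squared norm multiplied by

$$\prod_{(i,j)\in\mu}\Big(1+\frac{j-i}{D}\Big).$$

Let $Z$ have independent Gaussian blocks with this normalization. Applying the result to each block gives $\mathbb Ep(Z)=\mathbb Ep(G)+O(S^2/\nu_{\min})$.

*Wick expansion.* Fix $\varpi$, $\alpha$, and the initial bath energy of each run. These determine all later bath energies and the shell $F_s$ of each use.

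Expand $\tau(Z_{\alpha'}^\dagger Z_\alpha)$ over paths $x$ and $x'$ of bath basis vectors, with equal endpoints in each run. By Wick's formula, each bijection between the steps of $(\alpha',x')$ and those of $(\alpha,x)$ that matches equal matrix entries contributes $\prod_sD_{F_s}^{-1}$. Sum over $x$ and average over the initial vectors. The identity bijection then contributes $\delta_{\alpha\alpha'}w_\alpha$, where

$$w_\alpha=\mathbb E\prod_{s=1}^S\frac{\nu(F_s-e_{o_s})}{D_{F_s}}$$

and the expectation is over the initial energies. Histories that leave the bath spectrum have weight zero.

Given $(\alpha,x)$, any choice of $\alpha'$, $x'$ and bijection retraces the steps of $x$ from the same initial vectors. It is determined by the order in which the steps leaving each basis vector are taken. The number of choices, including the identity, is therefore at most $\prod_vk_v!$, where $k_v$ counts the occurrences of $v$ in $x$.

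The path $x$ has at most $2S$ entries, and

$$\prod_vk_v!=\prod_l\big(1+\#\{l'<l:x_{l'}=x_l\}\big).$$

Each entry ranges over at least $\nu_{\min}$ values, so the average of this product over $x$ is at most $(1+2S/\nu_{\min})^{2S}$. Hence

$$\sum_{\alpha'}\big|\mathbb E\,\tau(Z_{\alpha'}^\dagger Z_\alpha)-\delta_{\alpha\alpha'}w_\alpha\big|\le w_\alpha\cdot O(S^2/\nu_{\min}).$$

For each $\varpi$ we have $\sum_\alpha w_\alpha=4^S$. Substituting into (D.1) gives

$$\mathbb Ep(G)=\sum_{\varpi,\alpha}\|v_{\varpi\alpha}\|_2^2\,w_\alpha+O(8^SS^2/\nu_{\min}),$$

and the error is $o(1)$.

*The classical device.* The main term is the acceptance probability for a device that stores one integer $E$. At each use, it measures the window in the basis $(\psi_i)$ and sets $F=E+e_i$. It returns $\psi_o$ with probability $\nu(F-e_o)/D_F$ and then stores $F-e_o$.

Draw the initial energies of all possible runs in advance. Except with probability $O(Se^{-\sqrt n})$, they all satisfy $|E|\le n/2$. Since $6S\le n/2$, every reachable energy then lies in $[-n,n]$. Each output probability is consequently $\frac14+O(n^{-1/2})$, so the output distribution has relative entropy $O(1/n)$ from the uniform one.

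Choosing $o$ uniformly instead implements the completely depolarizing channel. Compare the two devices through their full classical records: initial energies, restarts, the indices $i_s$ and $o_s$, and the final answer. Given the past, only the law of $o_s$ differs. The chain rule bounds the total relative entropy by $O(S/n)$, and Pinsker's inequality completes the proof. $\square$

*Proof of Theorem D.1.* Let the learner accept when its output is within $1/3$ of the field line of $H_W^+$. It must accept with probability at least $2/3$ on the $+$ ensemble of Lemma D.2, and at most $1/3$ on the $-$ ensemble.

With $S\le n/12$ uses, replacing $e^{-iHt}$ by $G$ changes either probability by $O(S2^{-n/3})$. By Lemma D.3, both are then within $O(\sqrt{S/n})+o(1)$ of the same number. This is impossible if $S\le cn$ and $c$ is small. $\square$

### D.3 A nearest-neighbor example

Consider the two chains

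$$H_\pm=\pm\tfrac12(X_1X_2+Y_1Y_2)+\tfrac12\sum_{j=2}^{n-1}(X_jX_{j+1}+Y_jY_{j+1}).$$

Take $W=\{1,2,3,4\}$, $C=\{1,2,3\}$ and $\mathcal I=\{X_1X_2,Y_2Y_3\}$, with $\mathcal V$ the terms touching $C$. The test $O=X_1Z_2Y_3$ gives window gap $1/2$, and the two target directions are orthogonal.

**Proposition D.4.** *If $t$ is uniform on $[0,T]$ with $T\ge n^3$, then distinguishing $H_+$ from $H_-$ with probability $2/3$ takes $\Omega(n^{1/4})$ uses.*

*Proof.* Suppose there are $S$ uses, with $4(S+1)\le n$. Under the Jordan–Wigner transformation, the window consists of the first four fermionic modes. The one-particle Hamiltonian $\mathsf h_\pm$ has eigenvalues $2\cos(\pi l/(n+1))$, separated by $\Omega(n^{-2})$. Its eigenvectors have entries $O(n^{-1/2})$. Expanding in them gives

$$\mathbb E_t\,|(e^{i\mathsf h_\pm mt})_{jj'}|^2=O(1/n+n^2/T)=O(1/n)\qquad(m\ge1).$$

Let $\Gamma$ be the Gram matrix of the vectors $e^{i\mathsf h_\pm mt}|j\rangle$, for $0\le m\le S$ and $1\le j\le4$. Then $\mathbb E\|\Gamma-I\|_F=O(S/\sqrt n)$. The polar decomposition gives an orthonormal family whose members are each within $\|\Gamma^{1/2}-I\|_F\le\|\Gamma-I\|_F$ of the corresponding vector.

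Start each run with the entire chain maximally mixed, counting the window preparation as an operation. In the interaction picture, each of the purified learner's $O(S)$ window operations is a polynomial in the creation and annihilation operators of four of these modes. Its coefficients are bounded operators on the memory.

Substituting the orthonormal family changes each operation by $O(\|\Gamma-I\|_F)$. It therefore changes the output law by $O(S^2/\sqrt n)$. After the substitution, that law is independent of the sign, because the normalized trace of a polynomial in orthonormal modes does not depend on which modes are used. $\square$

## E Unknown bath states

**Theorem E.1 (Recovery from one trajectory).** *Assume (2.1), window gap $\xi$, $\|H\|_{\rm op}\le Jn$ and $\|\Pi H\|_{\rm op}\le J$. Let each use evolve for an independent time, uniform on an unknown interval of length at least $T$. There is $T_1=\operatorname{poly}(N,J,\xi^{-1},\varepsilon^{-1})$ such that, if $T\ge T_1$, then $h_{\mathcal I}$ can be learned to accuracy $\varepsilon$ with probability $1-\delta$ from*

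$$n\cdot\operatorname{poly}\big(3^k,N,J,\xi^{-1},\varepsilon^{-1},\log\delta^{-1}\big)$$

*uses. The initial state is arbitrary, and the bath is never reset.*

Let $B$ be a real combination of Pauli strings that are supported in $W$ and touch $C$. Assume its absolute coefficients sum to at most $1/2$. Then $\rho_B=2^{-|W|}(I+B)$ is a mixture of product Pauli eigenstates. A *pump* replaces the window by $\rho_B$ with probability $\kappa\in(0,1)$.

**Lemma E.2 (A finite bath returns the polarization).** *Start from any state and alternate evolutions with pumps. Let $\sigma_s$ be the averaged state after the $s$th evolution. If $S\ge n/\kappa^2$, then*

$$\frac1S\sum_{s=1}^S\operatorname{tr}(B\sigma_s)\ge\frac{\langle B,H\rangle^2}{4J^2}-4\kappa.$$

*Proof.* Consider one pump, $\sigma'=(1-\kappa)\sigma+\kappa\,\rho_B\otimes\sigma_{\rm b}$, where $\sigma_{\rm b}$ is the bath marginal. Put $\kappa'=\kappa/(1-\kappa)$ and $f=2^{|W|}\sigma_W$. Define the relative entropy

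$$\Phi(\sigma):=D(\sigma\,\|\,\Pi^\perp\sigma)=\tau(f\ln f)+\mathrm{MI}(\sigma),$$

where $\mathrm{MI}$ is the mutual information between window and bath. The pump preserves $\sigma_{\rm b}$, so it changes the von Neumann entropy by $\Phi(\sigma)-\Phi(\sigma')$.

Joint convexity of relative entropy gives $\mathrm{MI}(\sigma')\le(1-\kappa)\mathrm{MI}(\sigma)$. Equivalently,

$$\mathrm{MI}(\sigma)-\mathrm{MI}(\sigma')\ge\kappa'\,\mathrm{MI}(\sigma').$$

The matrix $f'=2^{|W|}\sigma'_W$ is positive definite, and $f-f'=\kappa'(f'-I-B)$. Klein's inequality gives

$$\tau(f\ln f)-\tau(f'\ln f')\ge\kappa'\,\tau\big((f'-I-B)\ln f'\big)\ge\kappa'\big(\tau(f'\ln f')-\operatorname{tr}(B\sigma')\big).$$

The last step uses $I+B\succeq0$ and $\ln f'\preceq f'-I$. Adding the two estimates shows that the entropy change is at least $\kappa'(\Phi(\sigma')-\operatorname{tr}(B\sigma'))$.

The averaged evolutions do not decrease entropy, and the total increase is at most $n\ln2$. Also $|\operatorname{tr}B(\sigma'-\sigma)|\le\kappa$. Writing a bar for the average over the $S$ pumps, we obtain

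$$\overline{\Phi(\sigma')}\le\overline{\operatorname{tr}(B\sigma)}+\kappa+\frac{n}{\kappa S}\le\overline{\operatorname{tr}(B\sigma)}+2\kappa. \tag{E.1}$$

Next we balance the energy. Since $B$ has zero partial trace over $C$, one pump changes the energy by

$$\kappa'\operatorname{tr}\big(H(\rho_B\otimes\sigma_{\rm b}-\sigma')\big)=\kappa'\Big(\langle B,H\rangle+\operatorname{tr}\big((\Pi H)(\Pi^\perp\sigma'-\sigma')\big)\Big).$$

By Pinsker's inequality, the last trace has magnitude at most $J\sqrt{2\Phi(\sigma')}$. The evolutions conserve energy, and the total change has magnitude at most $2Jn$. Hence

$$|\langle B,H\rangle|\le J\sqrt{2\,\overline{\Phi(\sigma')}}+2J\kappa.$$

Squaring gives $\langle B,H\rangle^2\le4J^2\big(\overline{\Phi(\sigma')}+2\kappa\big)$. Combining this with (E.1) proves the lemma. $\square$

*Proof of Theorem E.1.* We turn the lemma into a test and apply the perceptron argument. Take $\varepsilon<1$ and set

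$$L=J\sqrt{N/\xi},\qquad \Lambda=4\sqrt NL,\qquad \gamma=\frac{\xi\varepsilon^2}{12J^2N^2\Lambda},\qquad \kappa=\frac{\gamma}{4\Lambda},\qquad T_1=\frac{8L}{\gamma}.$$

Let $u_0\in\mathcal I$ maximize $|h_u|$. Then $a^\star=h/h_{u_0}$ lies in the convex set $\mathcal K=\{a:a_{u_0}=1,\ \|a\|_2\le L\}$.

To test $a\in\mathcal K$ against $O\in\mathcal O$, pump with $B=B_O(a)/\Lambda$. One trial stops after a uniformly random number $s\le\lceil n/\kappa^2\rceil$ of evolutions and measures the window in random Pauli bases. Conditional on all earlier outcomes, it gives an unbiased estimate of the vector

$$g_u=\overline{\operatorname{tr}(\sigma_s\,i[P_u,O])},$$

with entries bounded by $2\cdot3^{3k}$. This vector satisfies

$$\|g\|_2\le2\sqrt N,\qquad |g\cdot a^\star|\le\frac{\gamma}{4},\qquad g\cdot a\ge\frac{\langle B_O(a),H\rangle^2}{4J^2\Lambda}-\gamma. \tag{E.2}$$

The third bound is Lemma E.2. For the second, $g\cdot h$ is an average of the time derivative of the expectation of $O$ over intervals of length at least $T$. It is therefore at most $2/T$ in magnitude, while $1/|h_{u_0}|\le L$.

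The bounds (E.2) are preserved by averaging over trials. By Azuma's inequality, polynomially many consecutive trials give an empirical mean $\widehat g$ within $\gamma/(4L)$ of such an average. We choose the number of trials so that, with probability $1-\delta$, this holds in every test below.

Say that $a$ *fails* if $\widehat g\cdot a\ge\gamma$ for some $O$. If $\operatorname{dist}(a_{\mathcal I},\mathbb Rh_{\mathcal I})>\varepsilon$, then (2.3) supplies an $O$ with $\langle B_O(a),H\rangle^2\ge\xi\varepsilon^2/N^2$. For this $O$ we have $g\cdot a\ge2\gamma$, so $a$ fails. A vector that does not fail is thus accurate. It remains so after normalization, because $\|a_{\mathcal I}\|_2\ge1$.

When $a$ fails, replace it by the projection of $a-\gamma\widehat g/(18N)$ onto $\mathcal K$. We have $\widehat g\cdot(a-a^\star)\ge\gamma/2$ and $\|\widehat g\|_2^2\le9N$, so $\|a-a^\star\|_2^2$ decreases by at least $\gamma^2/(36N)$. There are therefore at most $144NL^2/\gamma^2$ failures.

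Since $u_0$ is unknown, we try each element of $\mathcal I$, abandoning it if this number of failures is exceeded. We return the first vector that does not fail. The argument that such a vector is accurate does not depend on the choice of $u_0$. The total number of trials is polynomial in the stated parameters, and each trial costs at most $\lceil n/\kappa^2\rceil$ uses. $\square$
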